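# Exact Divergence Rates and Escape Curves of Least Degree for Unbounded Quasi-convex Polynomial Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen and Sheu extended Eaves' theorem to a boundedness criterion for convex quadratically constrained programs, and an algorithm of Obuchowska decides boundedness for quasi-convex polynomial data. We determine how fast, and along which curves, an unbounded problem diverges. To each feasible program whose objective and constraints are quasi-convex polynomials we attach a number $D\in\{1,2,\ldots,\infty\}$, found by linear algebra and linear programming. It is finite exactly when the program is unbounded. In that case the minimum over the ball of radius $R$ is asymptotic to $-cR^{k/D}$, where $k$ is an odd integer, equal to $1$ for a convex objective, and $-c<0$ is the value of an explicit limit problem. Moreover, $D$ is the least degree of a feasible polynomial curve along which the objective tends to $-\infty$, and we give a sharp upper bound for it. A power law of the same form, together with a boundedness criterion, holds for mixed-integer problems of this class with arbitrary real coefficients.

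*2020 Mathematics Subject Classification.* 90C25, 90C23, 90C20, 90C11.

*Key words and phrases.* Eaves theorem, quasi-convex polynomial, recession cone, rate of divergence, mixed-integer programming.

## 1. Introduction

We study the unboundedness of the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i\in I=\{1,\ldots,m\},\tag{1.1}$$

where $f_0,\ldots,f_m$ are real polynomials on $\mathbb R^n$ that are *quasi-convex*, that is, have convex sublevel sets. Put $I_0=I\cup\{0\}$, and for $I'\subset I$ let $C_{I'}=\{x: f_i(x)\le0,\ i\in I'\}$. Let $d\ge1$ be an upper bound for the degrees of the constraints. For $X\subset\mathbb R^n$ define

$$\phi_X(R)=\inf\{f_0(x): x\in C_I\cap X,\ \|x\|\le R\},\qquad \phi=\phi_{\mathbb R^n},$$

where the norm is Euclidean.

For a convex quadratic objective on a polyhedron, the theorem of Eaves [8] (see also Dostál [7]) says that unboundedness always occurs along a ray. This fails under convex quadratic constraints. For that case, Nguyen, Nguyen and Sheu [12, Theorem 1.1] proved that a feasible problem is bounded from below if and only if, for some $I'\subset I$,

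$$\text{each } f_i,\ i\in I'\cup\{0\},\text{ is constant along every common recession direction of these functions.}\tag{1.2}$$

Condition (1.2) does not say what replaces the ray, or how fast $\phi(R)$ tends to $-\infty$. We show that one integer answers both questions.

Let $\delta_i(v)$ be the degree of $t\mapsto f_i(tv)$, with constants having degree $0$, and let

$$0^+f_i=\{v:\ f_i(tv)\text{ is bounded from above for } t\ge0\}.$$

By Proposition 3.1 below, $\delta_i$ takes at most one odd value. Call it $k_i$, and put $k_i=1$ if there is none. For convex $f_i$ we always have $k_i=1$.

We give labels $\tau_i$ to the indices $i\in I_0$ in stages $N=1,2,\ldots$. At stage $N$, form the cone

$$K_N=\left\{v\in\mathbb R^n:\ \begin{array}{ll} v\in 0^+f_i&\text{for all } i \text{ not yet labelled},\\ \tau_i\,\delta_i(v)\le k_iN&\text{for all } i\text{ labelled earlier}\end{array}\right\}.\tag{1.3}$$

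Then set $\tau_i=N$ for each unlabelled $i$ such that $\delta_i$ does not vanish identically on $K_N$. An index that is never labelled receives $\tau_i=\infty$. The *escape degree* of (1.1) is

$$D=\tau_0 .$$

The cones $K_N$ are polyhedral, and only finitely many need to be examined (Remark 3.4). An *escape curve* is a polynomial map $x:\mathbb R\to\mathbb R^n$ such that $x(t)\in C_I$ for $t\ge0$ and $f_0(x(t))\to-\infty$ as $t\to\infty$.

**Theorem 1.1** (Main result). *Let $f_0,\ldots,f_m$ be quasi-convex polynomials and let $C_I\neq\emptyset$.*

(i) *Problem* (1.1) *is bounded from below if and only if $D=\infty$.*

*If $D<\infty$, the following also hold.*

(ii) *$\phi(R)\sim-cR^{k_0/D}$ as $R\to\infty$, where $-c\in(-\infty,0)$ is the optimal value of the limit problem* (3.6).

(iii) *Escape curves exist, and their least degree is $D$.*

(iv) *$D=e_1\cdots e_r$, where $0\le r\le\min\{m,n-1\}$ and the $e_j$ are positive even integers with $e_j\le\deg f_{i_j}$ for distinct $i_1,\ldots,i_r\in I$. In particular,*

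$$D\le d^{\min\{m,\,n-1\}}.$$

*For all $m\ge0$, $n\ge1$ and even $d$, some convex problem attains this bound.*

Our second result concerns $\Lambda=\mathbb Z^p\times\mathbb R^{n-p}$. Call an affine subspace $A$ *admissible* if it is the affine hull of $A\cap\Lambda$ and some point of $\Lambda$ is interior to $C_I\cap A$ in the topology of $A$. Let $D_A$ be the escape degree of the restriction of (1.1) to $A$. By Theorem 1.1, it does not depend on the affine coordinates chosen on $A$.

**Theorem 1.2.** *Let $f_0,\ldots,f_m$ be quasi-convex polynomials with arbitrary real coefficients and let $C_I\cap\Lambda\ne\emptyset$. Put $D'=\min\{D_A: A\text{ admissible}\}$.*

(i) *$f_0$ is bounded from below on $C_I\cap\Lambda$ if and only if $D'=\infty$. If $D'<\infty$, then $D\le D'\le d^{\min\{m,n-1\}}$ and $\phi_\Lambda(R)\sim-c'R^{k_0/D'}$ for some $c'>0$.*

(ii) *If $f_1,\ldots,f_m$ have rational coefficients, or if $\Lambda$ meets the interior of $C_I$, then $D'=D$, and $c'=c$ when $D<\infty$.*

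(iii) *If $f_0,\ldots,f_m$ have rational coefficients and $D<\infty$, then some escape curve of degree $D$ maps $\mathbb Z$ into $\Lambda$.*

The earlier work on (1.1) known to us decides whether the infimum is finite. For convex quadratic data this was done by Terlaky [18] through duality, and by Caron and Obuchowska [5] through an iterative linear programming procedure. Obuchowska [14] gave such a procedure for quasi-convex polynomials and for a class of faithfully convex functions. Integer problems with rational data were treated by Bank and Mandel [2] and by Obuchowska [15]. More recently, Slot, Steurer and Wiedmer [17] showed that unboundedness of a convex polynomial on a polyhedron can be decided in polynomial time.

Thus Theorem 1.1(i), and the equivalence of integer and continuous unboundedness for rational data, restate known facts. The new assertions are parts (ii)–(iv) of Theorem 1.1, their mixed-integer counterparts, and the mixed-integer criterion for arbitrary real data. To our knowledge they are new even for convex quadratic data. Two recent papers address related questions in other settings. Del Pia [6] certifies integer unboundedness of cubic objectives on rational polyhedra by thin rays, and V. Nguyen [13] obtains truncation rates for asymptotically conic problems with a finite, unattained infimum.

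The proof rests on a weighted homogeneous canonical form of a quasi-convex polynomial at infinity. Its model is Schulz's local normal form for convex functions of finite type [16], and several ingredients have precedents. For convex polynomials, the invariance of the degree along parallel lines and the subspaces of directions of bounded degree can be found in [4, 10]. For quasi-convex polynomials, recession cones are studied in [2] and the case of odd degree in [1]. We prove the form that we need in full. We then combine it with Hoffman's error bound to locate feasible points at every scale $R^{1/N}$. A similar repeated extraction of roots produces the exponents $2^{-r}$ in the error bounds of Wang and Pang [19].

Section 2 contains examples. Section 3 proves Theorem 1.1 and recovers the criteria of [7, 12] as corollaries. Section 4 proves Theorem 1.2.

## 2. Examples

**Example 2.1.** For positive even integers $e_1,\ldots,e_r$, consider in $\mathbb R^{r+1}$

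$$\min\ -x_1\quad\text{s.t.}\quad f_j(x)=x_j^{e_j}-x_{j+1}\le0,\quad j=1,\ldots,r.$$

Here $K_1$ is the nonnegative $x_{r+1}$-axis, so $\tau_r=1$. For $j\le r$, the cone $K_N$ first contains a vector with $v_j\neq0$ when $N=e_j\tau_j$. Hence $\tau_{j-1}=e_j\tau_j$ and $D=e_1\cdots e_r$.

Directly, feasible points satisfy $x_1^D\le x_{r+1}$, with equality on the curve $(t,t^{e_1},t^{e_1e_2},\ldots,t^D)$. Thus $\phi(R)\sim-R^{1/D}$. Adding unused variables, or constraints $-1\le0$, does not change $D$. So every product in Theorem 1.1(iv) occurs.

**Example 2.2.**

$$\min\ -x_1-x_2\quad\text{s.t.}\quad f_1=x_1^6-x_4\le0,\quad f_2=x_2^2-x_3\le0,\quad f_3=x_3^2-x_4\le0 .$$

The first four stages are as follows.

| $N$ | $K_N$ | new labels |
|---|---|---|
| 1 | $v_1=v_2=v_3=0,\ v_4\ge0$ | $\tau_1=\tau_3=1$ |
| 2 | $v_1=v_2=0,\ v_3\ge0$ | $\tau_2=2$ |
| 3 | $v_1=v_2=0$ | none |
| 4 | $v_1=0,\ v_2\ge0$ | $\tau_0=4$ |

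So $D=4$, and one checks directly that $\phi(R)\sim-R^{1/4}$. To decide unboundedness alone, one could delete $f_1$ and $f_3$ after the first stage and then move along the $x_1$-axis. That variable yields only $R^{1/6}$. This is why (1.3) relaxes a labelled constraint gradually.

**Example 2.3.** Let $\Lambda=\mathbb Z^4$ and $\eta\ge0$, and consider

$$\min\ -x_1-x_2\quad\text{s.t.}\quad -\eta\le x_3-\sqrt2x_1\le\eta,\quad x_2^2\le x_4 .$$

For every $\eta$ we have $D=1$ and $\phi(R)\sim-R/\sqrt3$. If $\eta>0$, then $(0,0,0,1)$ is an interior point, and Theorem 1.2 gives $\phi_\Lambda(R)\sim-R/\sqrt3$. If $\eta=0$, all feasible integer points lie in the admissible plane $x_1=x_3=0$. Then $D'=2$ and $\phi_\Lambda(R)\sim-\sqrt R$.

## 3. Proof of Theorem 1.1

We begin with the canonical form. Throughout, the index $e$ ranges over $\{1\}\cup\{2,4,6,\ldots\}$, and $s_+=\max\{s,0\}$.

**Proposition 3.1.** *Let $f$ be a quasi-convex polynomial on $\mathbb R^n$ and let $\delta(v)=\deg_tf(tv)$. There exist an odd integer $k\ge1$, a vector $b$ of norm $0$ or $1$, a quasi-convex polynomial $F$, and orthogonal projectors $\Pi_e$ with mutually orthogonal ranges, such that $\Pi_1=bb^T$, $k=1$ if $b=0$, and the following hold with $\Delta_T=\sum_eT^{1/e}\Pi_e$.*

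(a) *$f(\Delta_1x)=f(x)$, and $F(\Delta_Tx)=T^kF(x)$ for $T>0$. As $T\to\infty$, $T^{-k}f(\Delta_Tx)\to F(x)$ locally uniformly. If $b\ne0$, then $F(-b)<0$.*

(b) *For all $x$ and $v$,*

$$\deg_tf(x+tv)=\delta(v)=k\max\{e:\Pi_ev\ne0\},$$

*where $\max\emptyset=0$. Moreover, $0^+f=\{v: b^Tv\le0,\ \Pi_ev=0\text{ for } e\ge2\}$.*

(c) *For each $\alpha\in\mathbb R$ there is $M$ such that $f(x)\le\alpha$ implies*

$$(b^Tx)_++\sum_{e\ge2}\|\Pi_ex\|^e\le M\big(1+(-b^Tx)_+\big).$$

(d) *If $f$ has rational coefficients, the matrices $\Pi_e$ are rational.*

*Proof.* Let $h$ be a nonconstant quasi-convex polynomial in one variable. Since $h(t_2)\le\max\{h(t_1),h(t_3)\}$ for $t_1<t_2<t_3$, it has a positive leading coefficient if its degree is even, and it is monotone if its degree is odd. Consequently, for any quasi-convex polynomial $h$ in one variable and any integer $r\ge0$,

$$h(t)\le M(1+|t|^r)\ \text{ on }\mathbb R\quad\Longrightarrow\quad\deg h\le r.\tag{3.1}$$

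*Step 1: the principal part.* Let $V^r=\{v:\delta(v)\le r\}$. This is a subspace, by (3.1) and the inequality $f(t(u+v))\le\max\{f(2tu),f(2tv)\}$. For $r\ge1$ put $E^r=V^r\cap(V^{r-1})^\perp$, and let $x_{(r)}$ be the component of $x$ in $E^r$.

Choose a basis $u_1,\ldots,u_n$ adapted to $\mathbb R^n=V^0\oplus E^1\oplus E^2\oplus\cdots$. Give the $j$th coordinate $\xi_j$ the weight $w_j=1/r$ if $u_j\in E^r$, and $w_j=2$ if $u_j\in V^0$. Put $\Theta_Tx=\sum_jT^{w_j}\xi_ju_j$. For fixed $x$, as $T\to\infty$,

$$f(\Theta_Tx)\le\max_jf(nT^{w_j}\xi_ju_j)=O(T).$$

Suppose that the largest weight $\omega$ of a monomial of $f$ exceeds $1$. The part of $f$ of weight $\omega$ equals $\lim_{T\to\infty} T^{-\omega}f(\Theta_Tx)$, so it is quasi-convex and nonpositive. It vanishes at $0$, so by (3.1) it vanishes on every line through $0$. This is a contradiction.

Hence all monomials have weight at most $1$. In particular, $f$ does not involve the coordinates of $V^0$. Let $F$ be the part of $f$ of weight $1$. Then $F(\Theta_Tx)=TF(x)$ and $T^{-1}f(\Theta_Tx)\to F(x)$ locally uniformly, so $F$ is quasi-convex.

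*Step 2: lines.* Let $\delta(v)=r\ge1$. For each $x$ we have $\Theta_{t^{-r}}(x+tv)\to v_{(r)}$ as $t\to\infty$, and therefore $t^{-r}f(x+tv)\to F(v_{(r)})$. Taking $x=0$ shows that $F(v_{(r)})\ne0$. So for every $x$, the polynomial $f(x+tv)$ has degree $r$ and leading coefficient $F(v_{(r)})$.

The restriction of $F$ to $E^r$ is thus a form of degree $r$ without nontrivial zeros. If $r$ is even, it is positive definite. If $r$ is odd, then $\dim E^r=1$.

*Step 3: odd degrees.* Suppose that $E^k\ne\{0\}$ for an odd $k$. Let $b\in E^k$ be the unit vector with $F(b)>0$. For $u\in V^{k-1}$ and $\lambda\in\mathbb R$, Step 2 shows that $f$ has odd degree and positive leading coefficient on every line with direction $b+\lambda u$. It is therefore nondecreasing on these lines, that is, $\partial_bf+\lambda\partial_uf\ge0$ everywhere. Since $\lambda$ is arbitrary, $\partial_uf\equiv0$. Thus $V^{k-1}=V^0$, and in particular $k$ is unique.

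Now let $0\neq u\in E^r$ with $r>k$, so that $r$ is even. Put $h(\xi,\sigma)=F(\xi u+\sigma b)$. Its monomials $\xi^a\sigma^j$ satisfy $a/r+j/k=1$, so its leading term in $\sigma$ is $F(b)\sigma^k$. Hence $h(2,\sigma)\le h(1,0)$ for some $\sigma<0$. Quasi-convexity gives

$$\partial_\xi h(1,0)+\sigma\,\partial_\sigma h(1,0)\le0 .$$

Since $\partial_\xi h(1,0)=rF(u)>0$, we get $\partial_\sigma h(1,0)\ne0$. So $h$ contains a monomial $\xi^a\sigma$, and $r/k=r-a$ is an integer. It is even because $r$ is even and $k$ is odd.

If no odd degree occurs, put $k=1$ and $b=0$. In both cases let $\Pi_e$ be the orthogonal projector onto $E^{ek}$. Then $\Delta_T=\Theta_{T^k}$ on $(V^0)^\perp$, and (a) and (b) follow from Steps 1–3.

*Step 4: proof of* (c). We first show that

$$F(x)\le0,\ \ x\notin V^0\quad\Longrightarrow\quad b^Tx<0.\tag{3.2}$$

We may assume $x\perp V^0$. Let $r$ be least with $x_{(r)}\ne0$. The closed convex set $\{F\le0\}$ contains $0$ and all $\Theta_Tx$. It therefore contains $\lim_{T\to\infty}T^{-1/r}\Theta_Tx=x_{(r)}$. By Steps 2 and 3, $r$ is odd and $x_{(r)}$ is a negative multiple of $b$. This proves (3.2).

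Let $\psi(x)$ denote the left side of the inequality in (c), so that $\psi(\Delta_Tx)=T\psi(x)$. If (c) fails, there are points $x^\nu$ with $f(x^\nu)\le\alpha$ such that $T_\nu=\psi(x^\nu)$ satisfies $T_\nu/(1+(-b^Tx^\nu)_+)\to\infty$. The points $\Delta_{1/T_\nu}x^\nu$ are bounded. Any limit point $y$ satisfies $\psi(y)=1$ and $b^Ty\ge0$, and also $F(y)\le0$ by (a). This contradicts (3.2).

*Step 5: proof of* (d). We have $V^r=\mathbb R^n$ for $r\ge\deg f$. Let $r\ge1$, and let $g$ be the restriction to $V^r$ of the ordinary homogeneous part of $f$ of degree $r$. By Step 1, $g(x)=F(x_{(r)})$. By Step 2, therefore,

$$V^{r-1}=\{v\in V^r:\ \partial_vg\equiv0\text{ on }V^r\}.$$

This is a linear system in $v$, and it is rational if $f$ and $V^r$ are. Downward induction shows that all $V^r$, hence all $\Pi_e$, are rational. □

Write $b^i$, $\Pi_{ie}$, $\Delta^i_T$ and $F_i$ for the objects attached to $f_i$. By (a), we have the scaling rule

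$$T\to\infty,\quad\Delta^i_{1/T}\,x(T)\to y\quad\Longrightarrow\quad T^{-k_i}f_i(x(T))\to F_i(y).\tag{3.3}$$

By (b), definition (1.3) becomes

$$K_N=\{v:\ (b^i)^Tv\le0\text{ if }\tau_i\ge N;\quad \Pi_{ie}v=0\text{ if } e\ge2\text{ and } e\tau_i>N\},\tag{3.4}$$

and $\tau_i$ is the first $N$ such that $(b^i)^Tv<0$ for some $v\in K_N$. Put $K_0=\{0\}$ and $L_N=\operatorname{span}K_N$. These sets increase with $N$, and for all $e$, including $e=1$,

$$\Pi_{ie}L_N=\{0\}\quad\text{whenever } N<e\tau_i.\tag{3.5}$$

By adding one such vector $v$ for each index labelled at stage $N$, we obtain $v^N\in K_N$ with $(b^i)^Tv^N<0$ for all $i$ with $\tau_i=N$. If there is no such index, let $v^N=0$. By (a),

$$F_i(\Pi_{i1}v^{\tau_i})<0\quad\text{whenever }\tau_i<\infty.$$

Let $J=\{i\in I_0:\tau_i=\infty\}$. For large $N$, only indices in $J$ impose conditions in (3.4). By (3.5), $K_N$ is then the subspace

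$$L=\bigcap_{i\in J}0^+f_i=\{v:\Pi_{ie}v=0\text{ for all } i\in J\text{ and all } e\}.$$

Each $f_i$ with $i\in J$ is invariant under translation by $L$.

**Lemma 3.2.** *Let $S=\{x\in C_I: f_0(x)\le0\}$. For each $N\ge0$,*

$$\operatorname{dist}(x,K_N)=O(R^{1/(N+1)})$$

*uniformly for $R\ge1$ and $x\in S$ with $\|x\|\le R$. Moreover, $\operatorname{dist}(x,L)$ is bounded on $S$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $N\ge1$ and $\rho=\operatorname{dist}(x,K_N)$. By Hoffman's theorem [9], the distance to the solution set of a consistent finite linear system is at most a constant times the sum of the violations. Applied to (3.4), this gives

$$\rho\le M\Big(\sum_{\tau_i\ge N}\big((b^i)^Tx\big)_++\sum_{e\ge2,\ e\tau_i>N}\|\Pi_{ie}x\|\Big).$$

The first sum is bounded on $S$ by Proposition 3.1(c). The second has two kinds of terms.

If $\tau_i\le N$, then $b^i\perp K_{\tau_i-1}$, and the induction hypothesis gives $|(b^i)^Tx|=O(R^{1/\tau_i})$. By (c) and $e\tau_i\ge N+1$,

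$$\|\Pi_{ie}x\|=O(R^{1/(e\tau_i)})=O(R^{1/(N+1)}).$$

If $\tau_i>N$, then $b^i\perp K_N$, so $|(b^i)^Tx|\le\rho$. By (c), $\|\Pi_{ie}x\|=O(1+\rho^{1/2})$.

Hence $\rho=O(R^{1/(N+1)}+\rho^{1/2})$, which implies $\rho=O(R^{1/(N+1)})$. For large $N$ we have $K_N=L$, and there are no nonzero terms of the first kind. Then $\rho=O(1+\rho^{1/2})$, so $\rho$ is bounded. □

We can now define the limit problem. For $z\in L$, let $z_{[N]}$ be its orthogonal projection onto $L_N\cap L_{N-1}^\perp$, so that $z=\sum_{N\ge1}z_{[N]}$ is a finite sum. Put

$$\Gamma_Rz=\sum_NR^{1/N}z_{[N]},\qquad G_i(z)=F_i\Big(\sum_e\Pi_{ie}\,z_{[e\tau_i]}\Big)\quad(i\in I_0\setminus J).$$

Each $G_i$ is a quasi-convex polynomial on $L$. When $D<\infty$, we have $J\subset I$, and the limit problem is

$$\min\ G_0(z)\quad\text{s.t.}\quad z\in L,\quad\|z_{[1]}\|\le1,\quad G_i(z)\le0,\ \ i\in I\setminus J.\tag{3.6}$$

The next result is Theorem 1.1(ii) in a form that also applies to lattices.

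**Theorem 3.3.** *Let $D<\infty$, and let $X\subset\mathbb R^n$ satisfy*

$$\sup_{u\in L}\operatorname{dist}(u,X\cap C_J)<\infty.\tag{3.7}$$

*Then* (3.6) *has a minimum $-c<0$, and $R^{-k_0/D}\phi_X(R)\to-c$ as $R\to\infty$.*

*Proof.* Suppose that $R\to\infty$ and $x^R=\Gamma_Rz^R+w^R$, where $z^R\to z$ in $L$ and $w^R$ is bounded. For $i\in I_0\setminus J$ put $T=R^{1/\tau_i}$. By (3.5),

$$\Delta^i_{1/T}x^R=\sum_e\sum_{N\ge e\tau_i}R^{1/N-1/(e\tau_i)}\,\Pi_{ie}z^R_{[N]}+o(1)\ \longrightarrow\ \sum_e\Pi_{ie}z_{[e\tau_i]}.$$

So (3.3) gives

$$R^{-k_i/\tau_i}f_i(x^R)\to G_i(z).\tag{3.8}$$

*A strictly feasible point.* Define $\bar z\in L$ by $\bar z_{[N]}=(v^N)_{[N]}$. Since $v^N-\bar z_{[N]}\in L_{N-1}$, (3.5) gives $\Pi_{i1}\bar z_{[\tau_i]}=\Pi_{i1}v^{\tau_i}$. Hence, for $i\in I_0\setminus J$ and $\varepsilon\downarrow0$,

$$\varepsilon^{-k_i}G_i(\varepsilon\bar z)=F_i\Big(\sum_e\varepsilon^{1-1/e}\,\Pi_{ie}\bar z_{[e\tau_i]}\Big)\ \longrightarrow\ F_i(\Pi_{i1}v^{\tau_i})<0 .$$

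For small $\varepsilon$, the point $z^\circ=\varepsilon\bar z$ therefore satisfies all inequalities of (3.6) strictly, and $G_0(z^\circ)<0$. So the infimum $\mu$ of (3.6) lies in $[-\infty,0)$.

If $z$ is feasible for (3.6), so is the segment $[z^\circ,z]$. On this segment, each constraint $G_i$ is a nonzero polynomial in one variable and has finitely many zeros. The norm constraint is strict except possibly at $z$. Thus the strictly feasible points are dense in the feasible set of (3.6).

*Upper bound.* Let $z$ be strictly feasible. By (3.7), there are points $x^R=\Gamma_Rz+O(1)$ in $X\cap C_J$. For large $R$ we have $\|x^R\|=R\|z_{[1]}\|+O(R^{1/2})\le R$, and (3.8) gives $f_i(x^R)<0$ for $i\in I\setminus J$. Applying (3.8) to $f_0$ and using density, we obtain

$$\limsup_{R\to\infty}R^{-k_0/D}\phi_X(R)\le\mu.\tag{3.9}$$

*Lower bound.* Take any sequence $R\to\infty$, and let $x^R$ attain $\phi(R)$. Since $\phi\le\phi_X$, (3.9) shows that $x^R\in S$ for large $R$. Write $x^R=\Gamma_Rz^R+w^R$ with $z^R\in L$ and $w^R\perp L$. By Lemma 3.2, $w^R$ is bounded and

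$$R^{1/N}\|z^R_{[N]}\|\le\operatorname{dist}(x^R,K_{N-1})=O(R^{1/N}).$$

Also $\|z^R_{[1]}\|\le1$. Along a subsequence, $z^R$ converges to some $z$. By (3.8), $z$ is feasible for (3.6), and $R^{-k_0/D}\phi(R)\to G_0(z)\ge\mu$ along this subsequence.

Together with (3.9) and $\phi\le\phi_X$, this shows that $\mu=G_0(z)$ is finite and attained. Since the sequence was arbitrary, $R^{-k_0/D}\phi_X(R)\to\mu$. □

*Proof of Theorem 1.1.* Fix $x^0\in C_I$.

(i) and (ii). If $D=\infty$, then $f_0$ is invariant under translation by $L$. By Lemma 3.2 it is bounded on $S$, hence bounded from below on $C_I$. If $D<\infty$, then $x^0+L\subset C_J$, and Theorem 3.3 applies with $X=\mathbb R^n$.

(iii). For $0<\varepsilon<1$, consider the curve

$$x(t)=x^0+\sum_{N=1}^D\varepsilon^N\,t^{\lfloor D/N\rfloor}\,v^N,\tag{3.10}$$

which has degree at most $D$. If $\tau_i>D$, then $f_i(x(t))=f_i(x^0)\le0$ by (3.5).

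Now let $\tau=\tau_i\le D$, and put $q=\lfloor D/\tau\rfloor\ge1$ and $T=\varepsilon^\tau t^q$. By (3.5), as $t\to\infty$,

$$\Delta^i_{1/T}x(t)=\sum_e\ \sum_{e\tau\le N\le D}\varepsilon^{N-\tau/e}\,t^{\lfloor D/N\rfloor-q/e}\,\Pi_{ie}v^N+o(1).$$

In each term, $e\lfloor D/N\rfloor$ is an integer not exceeding $D/\tau$, hence not exceeding $q$. So no exponent of $t$ is positive. The term with $(e,N)=(1,\tau)$ equals $\Pi_{i1}v^\tau$, and in all other terms $N-\tau/e\ge1$. The limit as $t\to\infty$ is therefore $\Pi_{i1}v^\tau+O(\varepsilon)$, and $F_i$ is negative at this point when $\varepsilon$ is small.

Fix an $\varepsilon$ that is small enough for all these indices. By (3.3), $f_i(x(t))\to-\infty$ whenever $\tau_i\le D$, including $i=0$. Replacing $t$ by $t+t_0$ with $t_0$ large gives an escape curve.

Conversely, let $y(t)$ be an escape curve of degree $s$. Then $y(t)\in S$ for large $t$. The polynomial $(b^0)^Ty(t)$ is not constant. Otherwise Proposition 3.1(c) would bound $\Delta^0_1y(t)$, and hence $f_0(y(t))$, for large $t$. Since $b^0\perp K_{D-1}$, Lemma 3.2 gives

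$$|(b^0)^Ty(t)|\le\operatorname{dist}(y(t),K_{D-1})=O(t^{s/D}).$$

Hence $s\ge D$.

(iv). Call $N$ a *jump* if $L_N\ne L_{N-1}$. There are at most $n$ jumps, and every finite label is a jump. We claim that every jump $N\ge2$ has the form $e\tau_i$ with $e\ge2$ and $\Pi_{ie}\ne0$.

Suppose that $N\ge2$ is not of this form. By (3.4), $K_N$ is obtained from $K_{N-1}$ by dropping only the inequalities with $\tau_i=N-1$. These are strict at $v^{N-1}$. For $u\in K_N$ and small $\varepsilon>0$, we thus have $v^{N-1}+\varepsilon u\in K_{N-1}$, so $u\in L_{N-1}$. Hence $N$ is not a jump, which proves the claim.

Applying the claim repeatedly gives

$$D=e_1\tau_{i_1},\quad\tau_{i_1}=e_2\tau_{i_2},\quad\ldots,\quad\tau_{i_r}=1,$$

with $r=0$ if $D=1$. Proposition 3.1(b) gives $e_j\le\deg f_{i_j}$. The labels $\tau_0>\tau_{i_1}>\cdots>\tau_{i_r}$ are distinct jumps. So the $i_j$ are distinct elements of $I$, and $r\le\min\{m,n-1\}$. Sharpness was shown in Example 2.1. □

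*Remark 3.4.* The subspaces of the canonical form are obtained by solving the linear systems in Step 5 of Proposition 3.1. By the claim just proved, labels can be assigned only at $N=1$ and at stages $N=e\tau_i$ with $e\ge2$ and $\Pi_{ie}\neq0$. Thus at most $1+(m+1)n$ stages need to be examined, each by at most $m+1$ linear programs over (3.4).

We close this section by recovering the earlier criteria.

**Corollary 3.5** (cf. [12, Theorem 1.1]). *Let $C_I\ne\emptyset$. Then* (1.1) *is bounded from below if and only if* (1.2) *holds for some, possibly empty, $I'\subset I$. In that case $J\setminus\{0\}$ is the largest such set.*

*Proof.* If $D=\infty$, the description of $L$ shows that $I'=J\setminus\{0\}$ satisfies (1.2). Conversely, let $I'$ satisfy (1.2), and suppose that $N$ is the first stage at which an index of $I'\cup\{0\}$ is labelled. Then $K_N\subset0^+f_i$ for all $i\in I'\cup\{0\}$. By (1.2), all the corresponding $\delta_i$ vanish on $K_N$, a contradiction. Hence $I'\cup\{0\}\subset J$, and in particular $D=\infty$. □

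The statement in [12] requires $I'\neq\emptyset$, and its proof assumes that $f_0$ is unbounded from below on $\mathbb R^n$. Without that assumption the empty set must be allowed, as $\min\{x_1^2: x_2\le0\}$ shows.

**Corollary 3.6.** *Let* (1.1) *be feasible and unbounded from below.*

(i) (cf. [7, 8]) *If the constraints are affine, then $f_0\to-\infty$ along a feasible ray.*

(ii) *If all $f_i$ are convex quadratic, there is an integer $r$ with $0\le r\le\min\{m,n-1\}$ such that $\phi(R)\sim-cR^{2^{-r}}$ and the least degree of an escape curve is $2^r$.*

*Proof.* In Theorem 1.1(iv), affine constraints force $r=0$, and quadratic constraints force all $e_j=2$. □

## 4. Proof of Theorem 1.2

The first lemma verifies (3.7) without any rationality assumption.

**Lemma 4.1.** *Let $D<\infty$, let $H$ be an additive subgroup of $\mathbb R^n$ that spans $\mathbb R^n$, and let $x^0$ be an interior point of $C_I$. Then $X=x^0+H$ satisfies* (3.7).

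*Proof.* Choose $\varepsilon>0$ such that $C_J$ contains the ball of radius $\varepsilon$ about $x^0$. Since $H$ contains a basis, each $u\in L$ can be written as $u=h(u)+\rho(u)$, with $h(u)\in H$ and $\rho(u)$ in a fixed bounded set. Choose $u_1,\ldots,u_s\in L$ such that every $\rho(u)$ is within $\varepsilon$ of some $\rho(u_j)$. For such $u$ and $j$, the point

$$x^0+h(u)-h(u_j)=x^0+\big(\rho(u_j)-\rho(u)\big)+(u-u_j)$$

lies in $X$. It also lies in $C_J$, because $C_J+L=C_J$. Its distance from $u$ is at most $\|x^0\|+\varepsilon+\max_j\|u_j\|$. □

The second lemma is a consequence of Lovász's theorem on maximal lattice-free convex sets [11], for which see also [3]. We use that theorem in the following form: *a convex subset of $\mathbb R^p$ with nonempty interior and no integer point in its interior is contained in a polyhedron with no integer point in its interior.*

**Lemma 4.2.** *The set $C_I\cap\Lambda$ is covered by finitely many admissible subspaces.*

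*Proof.* We prove this for an arbitrary convex set $C$ in place of $C_I$, by induction on $n$. There is nothing to prove if $C\cap\Lambda=\emptyset$ or if $\mathbb R^n$ is admissible. This covers $n=0$.

In the remaining case, $C\cap\Lambda$ lies in finitely many hyperplanes. This is clear if $C$ has empty interior. Otherwise, let $C'$ be the projection of $C$ onto the first $p$ coordinates. Its interior is the projection of the interior of $C$, so it contains no integer point. By Lovász's theorem, all integer points of $C'$ lie on the boundary of a polyhedron, hence in finitely many hyperplanes. We take their preimages.

Replace each hyperplane that meets $\Lambda$ by the affine hull $A$ of its points in $\Lambda$. The set $A\cap\Lambda$ is a translate of a closed subgroup spanning the direction space of $A$. In suitable affine coordinates on $A$, it is therefore $\mathbb Z^{p'}\times\mathbb R^{\dim A-p'}$. Apply the induction hypothesis to $C\cap A$. The resulting subspaces are also admissible for $C$ and $\Lambda$. □

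*Proof of Theorem 1.2.* (i). Let $A$ be admissible. If $D_A=\infty$, then $f_0$ is bounded from below on $C_I\cap A$ by Theorem 1.1.

Suppose that $D_A<\infty$. Identify $A$ isometrically with $\mathbb R^{\dim A}$, taking as origin its point $a$ of least norm. The ball of radius $R$ meets $A$ in the ball of radius $(R^2-\|a\|^2)^{1/2}\sim R$. The restricted objective has odd degree along some line, and this degree is $k_0$ by Proposition 3.1(b). Lemma 4.1 and Theorem 3.3, applied in $A$, give

$$\phi_{A\cap\Lambda}(R)\sim-c_AR^{k_0/D_A},\qquad c_A>0 .$$

Take a finite cover $A_1,\ldots,A_s$ as in Lemma 4.2, and include in it an admissible subspace with $D_A=D'$. Then

$$\phi_\Lambda=\min_j\phi_{A_j\cap\Lambda}.$$

If $D'=\infty$, this function is bounded from below. Otherwise it is asymptotic to $-c'R^{k_0/D'}$, where $c'=\max\{c_{A_j}:D_{A_j}=D'\}$. An escape curve in $A$ is an escape curve of (1.1), so $D\le D'$ in all cases. The upper bound for finite $D'$ is Theorem 1.1(iv) applied in $A$.

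(ii). If $D=\infty$, then $D'=\infty$. Let $D<\infty$, so that $J\subset I$. If the constraints are rational, then $L$ is a rational subspace by Proposition 3.1(d). For $x^0\in C_I\cap\Lambda$, the set $x^0+(L\cap\mathbb Z^n)$ lies in $\Lambda\cap C_J$, so $X=\Lambda$ satisfies (3.7). If $\Lambda$ meets the interior of $C_I$, then (3.7) follows from Lemma 4.1. In both cases Theorem 3.3 gives $\phi_\Lambda(R)\sim-cR^{k_0/D}$. Comparison with (i) yields $D'=D$ and $c'=c$.

(iii). The cones (3.4) are now rational. In (3.10) we may therefore choose $x^0\in C_I\cap\Lambda$, rational vectors $v^N$, and a rational $\varepsilon$. Let $\ell\ge1$ be a common denominator of the entries of the vectors $\varepsilon^Nv^N$. All exponents $\lfloor D/N\rfloor$ are positive, so $x(\ell t)-x^0$ has integer coefficients. For a large integer $t_0$, the map $t\mapsto x(\ell(t+t_0))$ is an escape curve that sends $\mathbb Z$ into $\Lambda$. Its degree is $D$ by Theorem 1.1(iii). □

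## 5. Concluding remarks

The criterion of [12] records which of the labels $\tau_i$ are infinite. The finite labels determine the exponent of divergence and the least degree of a curve that can take the place of Eaves' ray.

Neither hypothesis on the data can simply be dropped. For the non-polynomial convex problem $\min\{-x_1:\exp(x_1)\le x_2\}$ we have $\phi(R)\sim-\log R$, so there is no power law. For an objective that is not quasi-convex, consider

$$\min\ x_3x_4-x_1x_2\quad\text{s.t.}\quad x_1^4\le x_3,\quad x_2^2\le x_4 .$$

The feasible point $(t^{-1},t^3/2,t^{-4},t^6/4)$ has value $-t^2/4$, so the problem is unbounded. On the feasible set, however, the objective is at least $-1/(4x_1^2)$ when $x_1\ne0$ and is nonnegative when $x_1=0$. A polynomial $x_1(t)$ is either identically zero or eventually bounded away from zero. Hence this problem has no escape curve.
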